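# A deflated proximal-Newton method in Hilbert spaces: logarithmic complexity for convex problems with a Fredholm Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a convex function that has an $L$-Lipschitz Hessian and attains its minimum on a real Hilbert space. The proximal-Newton method of Marques Alves and Svaiter reaches tolerance $\rho$ in $\mathcal O(\rho^{-1/2})$ iterations, and accelerated methods attain the worst-case optimal order $\rho^{-2/7}$. We give a method that retains the order $\rho^{-2/7}$ and needs only $\mathcal O(m\log(1/\rho))$ iterations, as $\rho\to0$, if the Hessian at one minimizer is a Fredholm operator of nullity $m\ge1$. No growth condition or error bound is assumed. The estimates are global and hold for function values and gradient norms. The method uses $L$ and, for the logarithmic estimate, a bound on the distance to that minimizer; it does not use $m$. It solves at most one linear system per iteration, and it also computes spectral projectors and finite-dimensional centroids. For deterministic second-order methods we prove that the order $m\log(1/\rho)$ is optimal, and that a non-Fredholm lower bound on the Hessian leaves the complexity at $\rho^{-2/7}$.

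**Mathematics Subject Classification:** 90C25, 90C60, 49M15.

**Keywords** Smooth convex optimization · Proximal-Newton method · Degenerate solutions · Cutting planes · Complexity

## 1 Introduction

This paper is concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal H, \tag{1}$$

where $\mathcal H$ is a real Hilbert space and $f:\mathcal H\to\mathbb R$ is convex, has an $L$-Lipschitz Hessian and attains its minimum. Assuming a bounded initial level set, Marques Alves and Svaiter [16, Theorems 4.2 and 4.3] proved that a proximal-Newton method with one linear system per iteration reduces the objective gap, or the gradient norm, to $\rho$ in $\mathcal O(\rho^{-1/2}+\log(1/\rho))$ iterations.

Acceleration improves the exponent. Monteiro and Svaiter [17] obtained the order $\rho^{-2/7}$ up to a logarithm, which Carmon et al. [2] and Kovalev and Gasnikov [11] removed. Ji and Lan [10] showed how to transfer such rates to the gradient norm. Doikov [4] obtained the order $\rho^{-1/3}$ with predetermined parameters and one linear system per iteration. On the whole class the exponent $2/7$ is optimal [1], even for randomized methods [5]. A better order can therefore hold only on part of the class.

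Two kinds of faster results are known. The first requires regularity of the solution: strong convexity [1], an error bound [12,14], fourth-order growth [3], or conditions on higher derivatives along the kernel of the Hessian [7]. The second requires finite dimension: the center of gravity method [13,20] takes $\mathcal O(\dim\mathcal H\cdot\log(1/\rho))$ steps. Neither covers an arbitrarily flat minimum in a space of infinite dimension.

We show that the dimension of the space can be replaced by the number of degenerate directions at a single solution $\bar x$. Suppose that, for some $\mu>0$ and some integer $m\ge0$,

$$\langle\nabla^2f(\bar x)h,h\rangle\ge\mu\|h\|^2\quad\text{for all $h$ in some closed subspace of codimension } m. \tag{2}$$

Such a pair $(m,\mu)$ exists exactly when $\nabla^2f(\bar x)$ is a Fredholm operator, and the least possible $m$ is its nullity. Given $L$ and $R\ge\|x_0-\bar x\|$, our method reduces the objective gap to $\rho$ in

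$$\mathcal O\left(1+\log^+\frac{\|\nabla f(x_0)\|}{LR^2}+\min\left\{\Big(\frac{LR^3}{\rho}\Big)^{2/7},\ \Big(\frac{LR}{\mu}\Big)^{10}+m\log^+\frac{LR^3}{\rho}+\log^+\log^+\frac{LR^3}{\rho}\right\}\right)$$

iterations, and a similar bound holds for the gradient norm (Theorem 4.1). The first entry of the minimum does not need (2). The second holds for all pairs $(m,\mu)$ satisfying (2) simultaneously. Theorem 4.2 shows that the order $m\log(1/\rho)$ is optimal for deterministic methods. It also shows that, among assumptions of the form $\nabla^2f(\bar x)\succeq A$, exactly those with $A$ Fredholm allow such methods to improve on $\rho^{-2/7}$. These are complexity results: the absolute constants are large, and we do not claim that the exponent $10$ is sharp.

The method follows the idea of the Lyapunov–Schmidt reduction. It applies cutting planes in a low spectral subspace of the Hessian and proximal-Newton steps in the orthogonal complement. The closest algorithmic work that we know is that of Gladin, Alkousa and Gasnikov [6], who nest a fast gradient method inside a cutting-plane method. There the splitting of the variables is given, strong convexity in one block is assumed throughout the domain, and the inner and outer costs multiply. Here the splitting is unknown, and (2) concerns one point, which may be far from the iterates even when their objective gap is tiny. Our main tool is an inequality that compares the Hessians at distant points with small Bregman distance (Lemma 3.1). It lets us find a suitable splitting and pay only a bounded number of linear systems per cut.

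**Contents.** Section 2 gives an accelerated method with the known optimal rate, in the form that we need. Section 3 introduces the deflated method. Section 4 combines the two and contains the main theorems. The appendix proves the results of Section 2 and constructs the functions used in the lower bounds.

**Notation.** We write $\log^+t=\log\max\{t,1\}$ and $f^*=\min f$, and we use $\succeq$ for the order on self-adjoint operators. The letters $c,C$ denote positive absolute constants that may change between occurrences. We often use the Taylor estimates

$$\begin{aligned}\|\nabla f(x+h)-\nabla f(x)-\nabla^2f(x)h\|&\le\tfrac L2\|h\|^2,\\ |f(x+h)-f(x)-\langle\nabla f(x),h\rangle-\tfrac12\langle\nabla^2f(x)h,h\rangle|&\le\tfrac L6\|h\|^3.\end{aligned} \tag{3}$$

Each *iteration* of our methods solves at most one linear system and evaluates $(f,\nabla f,\nabla^2f)$ at no more than two points. We assume $\nabla f(x_0)\neq0$ and set $\ell(d):=\log^+\big(\|\nabla f(x_0)\|/(Ld^2)\big)$.

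## 2 An accelerated proximal-Newton homotopy

The method of this section tracks the minimizers of

$$G_j(x):=\lambda_jf(x)+\tfrac12\|x-x_0\|^2$$

as $\lambda_j$ doubles. Regularizing in order to obtain small gradients is a standard device [19]. Each $G_j$ is treated by the accelerated scheme of [17], in a strongly convex form (cf. [15]) and with the momentum damping of [2]. We claim no new rate here. The proofs are included because we need a gradient estimate in Hilbert space together with a bound on the iterates.

**Algorithm 1** An accelerated proximal-Newton homotopy

0) Set $y_0=x_0$, $\lambda_0=(L\|\nabla f(x_0)\|)^{-1/2}$ and $j=1$;

1) (stage $j$) set $\lambda_j=2\lambda_{j-1}$, $G=G_j$, $u=z=y_{j-1}$ and $\alpha=1$;

2) set $w=(u+\alpha z)/(1+\alpha)$; for $b=0,1,2,\dots$ compute
$$\gamma=4^{-b},\qquad s=\gamma\alpha^2,\qquad y=w-s\big(I+s\nabla^2G(w)\big)^{-1}\nabla G(w),$$
until
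$$\|s\nabla G(y)+y-w\|\le\tfrac12\|y-w\|; \tag{4}$$

3) if $\|\nabla G(y)\|\le\|\nabla G(y_{j-1})\|/6$, set $y_j=y$, let $j\leftarrow j+1$ and go to step 1;

4) otherwise replace $(u,z,\alpha)$ by
$$u^+=\frac{(1-\gamma)u+\gamma(1+\alpha)y}{1+\gamma\alpha},\quad z^+=\frac{z+\gamma\alpha(y-\nabla G(y))}{1+\gamma\alpha},\quad \alpha^+=\begin{cases}\min\{1,2\alpha\},&b=0,\\2^{-b}\alpha,&b\ge1,\end{cases}$$
and go to step 2.

**Remarks.** 1) Every trial value of $b$ counts as one iteration. 2) By (3), condition (4) holds once $s\lambda_jL\|y-w\|\le1$. Since $\|y-w\|\le s\|\nabla G(w)\|$, step 2 terminates.

The next two results are proved in Appendix A.1.

**Proposition 2.1** *Stage $j$ takes at most $9+700\,\big(L\lambda_j\|\nabla G_j(y_{j-1})\|\big)^{2/7}$ iterations.*

**Theorem 2.1** *Let $\bar x$ be a solution of (1), let $d\ge\|x_0-\bar x\|$, and let $a_n$ be the last point $y_j$ available after $n$ iterations of* Algorithm 1. *There is an absolute constant $C_1$ such that, for all $n\ge C_1(1+\ell(d))$,*

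$$\|a_n-\bar x\|\le3d,\qquad\|\nabla f(a_n)\|\le\frac{C_1Ld^2}{n^{7/2}}.$$

## 3 A deflated proximal-Newton method

Throughout this section we take $L=1$; Section 4 rescales the general problem to this case. We begin with two consequences of combining convexity with Lipschitz continuity of the Hessian.

**Lemma 3.1** *Let $x,y\in\mathcal H$, $0<t\le1$ and $\Delta:=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Then:*

(a) $\langle\nabla^2f(y)(x-y),x-y\rangle\le2\Delta/t+t\|x-y\|^3/3$;

(b) $\nabla^2f(x)\succeq t\,\nabla^2f(y)-\big(t^2\|x-y\|+3\Delta^{1/3}\big)I$.

*Proof* After subtracting an affine function, we may assume that $f(y)=0$ and $\nabla f(y)=0$. Then $f\ge0$ and $f(x)=\Delta$. Put $y_t=y+t(x-y)$.

(a) Convexity and (3) give
$$t\Delta\ge f(y_t)\ge\tfrac{t^2}2\langle\nabla^2f(y)(x-y),x-y\rangle-\tfrac{t^3}6\|x-y\|^3.$$

(b) Let $\|h\|=1$ and $s>0$. By convexity, $f(y_t\pm tsh)\le tf(x\pm sh)$. We add these two inequalities, expand at $y_t$ and at $x$ by (3), and use $f(y_t)\ge0$. This gives
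$$t^2s^2\langle\nabla^2f(y_t)h,h\rangle-\tfrac13t^3s^3\le t\Big(2\Delta+s^2\langle\nabla^2f(x)h,h\rangle+\tfrac13s^3\Big).$$
Since $\nabla^2f(y_t)\succeq\nabla^2f(y)-t\|x-y\|I$, division by $ts^2$ yields
$$\langle\nabla^2f(x)h,h\rangle\ge t\langle\nabla^2f(y)h,h\rangle-t^2\|x-y\|-\frac{2\Delta}{s^2}-\frac{2s}3.$$
Take $s=\Delta^{1/3}$, or let $s\downarrow0$ if $\Delta=0$. □

By item (b), curvature $\tau\le1$ at $y$ forces curvature of order $\tau^2$, in the same direction, at every $x$ with $\|x-y\|\le1$ and $\Delta\ll\tau^6$. Lipschitz continuity alone gives no positive curvature beyond distance $\tau$. The following algorithm is built on this fact.

**Algorithm 2** A deflated proximal-Newton method

0) Given $a\in\mathcal H$, set $y=a$ and $\tau=\|\nabla f(a)\|^{1/16}$; **stop** unless $0<\tau<1$;

1) (new phase) let $P$ be the spectral projector of $\nabla^2f(y)$ for the interval $[0,\tau]$, let $W$ be its range and let $Q=I-P$; if $\dim W=\infty$, **stop**; otherwise set
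$$K=K_0:=\{w\in W:\|w-Pa\|\le1/8\};$$

2) let $w$ be the centroid of $K$ and set $u=x=w+Qy$;

3) if $f(x)-f(y)<8\tau^7$, then, while $\|Q\nabla f(u)\|>\tau^{66}$, solve
$$\big(Q\nabla^2f(x)Q+\tau^3I\big)d=-Q\nabla f(u) \tag{5}$$
and let $u\leftarrow u+d$;

4) if $\|\nabla f(u)\|\le\tau^{32}$, let $y\leftarrow u$ and $\tau\leftarrow\tau^2$, and go to step 1;

5) otherwise let $K\leftarrow\{w'\in K:\langle P\nabla f(u),w'-w\rangle\le0\}$ and go to step 2.

**Remarks.** 1) Each execution of step 1, of step 2, or of (5) counts as one iteration. 2) The solution of (5) lies in $W^\perp$, so $Pu=w$ throughout step 3. 3) A phase needs one spectral projector and squares the bound $\tau^{16}$ on the gradient norm. 4) The algorithm need not converge from an arbitrary point, so in Section 4 it is run with an iteration budget.

We now analyze one phase. Up to and including Proposition 3.1, we assume that $\bar x$ is a solution of (1) and that

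$$\|a-\bar x\|\le\tfrac18,\qquad\|y-\bar x\|\le\tfrac12,\qquad\|\nabla f(y)\|\le\tau^{16},\qquad0<\tau\le2^{-40}. \tag{6}$$

By convexity, $f(y)-f^*\le\tau^{16}/2$. We write $\bar w:=P\bar x$ and $v:=Q(\bar x-y)$. Then $\bar w\in K_0$, and every point $x$ produced in step 2 satisfies

$$\bar x-x=(\bar w-w)+v,\qquad\|\bar w-w\|\le\tfrac14,\qquad\|x-y\|=\|w-Py\|\le\tfrac34. \tag{7}$$

**Lemma 3.2** *The following hold:*

(a) $\langle\nabla^2f(y)v,v\rangle\le2\tau^8$ *and* $\|v\|^2\le2\tau^7$;

(b) *if (2) holds with $\mu\le1$, and $\tau\le\mu^2/4$, then $\dim W\le m$.*

*Proof* (a) Apply Lemma 3.1(a) with $x=\bar x$ and $t=\tau^8$. Here $\Delta\le\tau^{16}/2$, so
$$\langle\nabla^2f(y)(\bar x-y),\bar x-y\rangle\le2\tau^8.$$
The subspaces $W$ and $W^\perp$ are invariant under $\nabla^2f(y)\succeq0$, and $\nabla^2f(y)\succeq\tau I$ on $W^\perp$. Both claims follow.

(b) Apply Lemma 3.1(b) with $(y,\bar x)$ in place of $(x,y)$ and with $t=\mu$. Now $\Delta=f(y)-f^*\le\tau^{16}$. For every unit vector $h$ in the subspace of (2),
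$$\langle\nabla^2f(y)h,h\rangle\ge\mu^2-\mu^2/2-3\tau^{16/3}>\tau.$$
Hence $W$ meets a subspace of codimension $m$ only at the origin. □

**Lemma 3.3** *Step 3 solves at most $250$ linear systems. After step 3, whether or not its loop is entered,*

$$\|u-\bar x\|\le\tfrac12,\qquad\|u-y\|\le1. \tag{8}$$

*Proof* Put $r=16\tau^{5/2}$. By (7) and Lemma 3.2(a), the inequalities (8) follow once we know that $\|u-x\|\le2r$. If $f(x)-f(y)\ge8\tau^7$, then $u=x$ and we are done.

Assume now that $f(x)-f(y)<8\tau^7$. Then both $f(x)-f^*$ and the quantity $\Delta$ of Lemma 3.1 are at most $9\tau^7$. Let $B$ be the operator in (5). Lemma 3.1(b) with $t=\tau/2$ gives

$$\langle Bh,h\rangle\ge\Big(\frac{\tau^2}4-3(9\tau^7)^{1/3}\Big)\|h\|^2\ge\frac{\tau^2}8\|h\|^2\qquad\forall h\in W^\perp. \tag{9}$$

Let $u_0=x$ and $u_{i+1}=u_i+d_i$ be the points generated by (5).

We first show that $\|d_0\|\le r$. Otherwise $\theta:=r/\|d_0\|<1$. Since $\langle\nabla f(x),d_0\rangle=-\langle Bd_0,d_0\rangle$, it follows from (3) and (9) that
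$$f^*\le f(x+\theta d_0)\le f(x)-\frac\theta2\langle Bd_0,d_0\rangle+\frac{r^3}6\le f(x)-\frac{\tau^2r^2}{16}+\frac{r^3}6.$$
This gives $16\tau^7\le9\tau^7+683\,\tau^{15/2}$, which contradicts (6).

Next suppose that $\|d_l\|\le r\tau^{l/4}$ for all $l\le i$. Then $u_0,\dots,u_{i+1}$ lie within distance $2r$ of $x$. By (5),
$$Q\nabla f(u_{i+1})=Q\int_0^1\big(\nabla^2f(u_i+td_i)-\nabla^2f(x)\big)d_i\,dt-\tau^3d_i,$$
and therefore
$$\|Q\nabla f(u_{i+1})\|\le(2r+\tau^3)\|d_i\|\le33\,\tau^{5/2}\|d_i\|\le\tau^{4+i/4}.$$
From (9) we obtain $\|d_{i+1}\|\le264\,\tau^{1/2}\|d_i\|\le\tau^{1/4}\|d_i\|$, which completes the induction. The last display also shows that the loop ends no later than $i=248$. □

The next lemma shows that each cut keeps a ball around $\bar w$, even when no linear system was solved to obtain it.

**Lemma 3.4** *Whenever step 5 is executed, $g:=\nabla f(u)$ satisfies*

$$\|Pg\|\le1,\qquad\langle Pg,\bar w-w\rangle\le-\tau^{65}.$$

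*Proof* We have $\|P\nabla^2f(y)\|\le\tau$. Hence (3) and (8) give $\|Pg\|\le\tau^{16}+\tau+1/2\le1$. For the second inequality, put $\Gamma=f(u)-f^*$. By convexity,

$$\langle g,\bar x-u\rangle\le-\Gamma. \tag{10}$$

We distinguish two cases.

(i) Suppose that $f(x)-f(y)\ge8\tau^7$. Then $u=x$ and $\Gamma\ge8\tau^7$. By (7) and Lemma 3.2(a),
$$2\langle\nabla^2f(x)v,v\rangle+\tfrac43\|v\|^3\le4\tau^8+3\tau^7+\tfrac43(2\tau^7)^{3/2}\le4\tau^7\le\Gamma/2.$$
Thus (3) gives $f^*\le f(x+2v)\le f(x)+2\langle g,v\rangle+\Gamma/2$, that is, $\langle g,v\rangle\ge-3\Gamma/4$. Together with (7) and (10), this yields
$$\langle Pg,\bar w-w\rangle=\langle g,\bar x-x\rangle-\langle g,v\rangle\le-\Gamma/4\le-2\tau^7\le-\tau^{65}.$$

(ii) Suppose that $f(x)-f(y)<8\tau^7$. Then $\|Qg\|\le\tau^{66}$ and $\|g\|>\tau^{32}$, so $\|Pg\|\ge\tau^{32}/2$. By (8), every $h\in W$ satisfies $\langle\nabla^2f(u)h,h\rangle\le(\tau+1)\|h\|^2\le2\|h\|^2$. Consequently,
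$$f^*\le f\big(u-\tfrac12Pg\big)\le f(u)-\tfrac12\|Pg\|^2+\tfrac14\|Pg\|^2+\tfrac1{48}\|Pg\|^3\le f(u)-\tfrac15\|Pg\|^2.$$
Hence $\Gamma\ge\tau^{64}/20$. Using $Pu=w$, (8) and (10), we conclude that
$$\langle Pg,\bar w-w\rangle=\langle g,\bar x-u\rangle-\langle Qg,\bar x-u\rangle\le-\frac{\tau^{64}}{20}+\frac{\tau^{66}}2\le-\tau^{65}.\qquad\square$$

**Proposition 3.1** *If $k:=\dim W<\infty$, the phase ends in step 4 after at most $C(1+k\log(1/\tau))$ iterations, and (6) holds for the next phase.*

*Proof* If $k=0$, Lemma 3.4 shows that step 5 is never executed. Let $k\ge1$. The set $\bar w+\tau^{65}(K_0-\bar w)$ is contained in $K_0$ and lies within distance $\tau^{65}$ of $\bar w$. By Lemma 3.4 it survives every cut, so $\operatorname{vol}K\ge\tau^{65k}\operatorname{vol}K_0$ at all times.

Grünbaum's theorem [8] states that a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Lemma 3.4 ensures that $Pg\ne0$, so the theorem applies to every cut. The number of cuts is therefore at most
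$$\frac{65k\log(1/\tau)}{\log(e/(e-1))}\le142\,k\log(1/\tau).$$
Lemma 3.3 now gives the iteration bound. The last claim follows from (8) and the test in step 4. □

**Corollary 3.1** *Let $\bar x$ be a solution of (1) satisfying (2) with $\mu\le1$. Suppose that*
$$\|a-\bar x\|\le\tfrac18,\qquad\|\nabla f(a)\|^{1/16}\le\min\{2^{-40},\mu^2/4\}.$$
*Then, for every $\rho>0$,* Algorithm 2 *finds $y$ with $\|\nabla f(y)\|\le\rho$ and $f(y)-f^*\le\rho$ in at most*
$$C\big(1+m\log^+(1/\rho)+\log^+\log^+(1/\rho)\big)$$
*iterations.*

*Proof* We may assume that $\|\nabla f(a)\|>\rho$, since otherwise $y=a$ has both properties. By Lemma 3.2(b), Proposition 3.1 and induction, every phase satisfies (6) and has $\dim W\le m$.

Let $\tau_i$ be the parameter of phase $i$. By (6), it suffices to complete the phases with $\tau_i^{16}>\rho$. The numbers $\log(1/\tau_i)\ge1$ double from each phase to the next. Hence there are at most $1+\log_2\log(1/\rho)$ such phases, and the sum of $\log(1/\tau_i)$ over them is at most $\frac18\log(1/\rho)$. Summing the bounds of Proposition 3.1 finishes the proof. □

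## 4 Complexity analysis

We return to a general $L>0$ and estimate the work needed to find $x\in\mathcal H$ such that

$$f(x)-f^*\le\rho\qquad\text{or}\qquad\|\nabla f(x)\|\le\rho. \tag{11}$$

To treat the two criteria together, we set $q=3$ for the first and $q=2$ for the second. Our main algorithm alternates between the two preceding ones.

**Algorithm 3** An accelerated and deflated proximal-Newton method

0) Given $x_0\in\mathcal H$ and $R>0$, define $F(x):=f(24Rx)/\big(L(24R)^3\big)$ and set $n=1$;

1) resume Algorithm 1 for $f$ until it has performed $n$ iterations in total, and let $a_n$ be as in Theorem 2.1;

2) run Algorithm 2 for $F$ from $a=a_n/(24R)$ for at most $n$ iterations;

3) let $n\leftarrow2n$ and go to step 1.

**Remarks.** 1) The Hessian of $F$ is $1$-Lipschitz, and a point $y$ found in step 2 represents the point $24Ry$ for $f$. 2) The method records the points with the least function value and the least gradient norm seen so far. 3) At most $3n$ iterations have been performed by the end of round $n$.

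We can now prove our main result.

**Theorem 4.1** *Let $f$ be convex with $L$-Lipschitz Hessian, let $\bar x$ be a solution of (1), let $\rho>0$, and fix either criterion in (11).*

(a) *For every $R>0$ and every $d\ge\|x_0-\bar x\|$,* Algorithm 3 *meets the criterion in at most*
$$C\left(1+\ell(d)+\Big(\frac{Ld^q}\rho\Big)^{2/7}\right)$$
*iterations.*

(b) *If $R\ge\|x_0-\bar x\|$, then, for every pair $(m,\mu)$ satisfying (2), it meets the criterion in at most*
$$C\left(1+\ell(R)+\Big(\frac{LR}\mu\Big)^{10}+m\log^+\frac{LR^q}\rho+\log^+\log^+\frac{LR^q}\rho\right) \tag{12}$$
*iterations.*

*Proof* (a) This follows from Theorem 2.1, Remark 3 above and the inequality $f(a_n)-f^*\le\|\nabla f(a_n)\|\,\|a_n-\bar x\|$.

(b) If $LR^q/\rho\le e$, use item (a) with $d=R$. Otherwise put
$$\hat\mu=\min\Big\{1,\frac\mu{24LR}\Big\},\qquad\hat\rho=\frac\rho{L(24R)^q}.$$
The function $F$ satisfies (2) at its minimizer $\hat x=\bar x/(24R)$ with the pair $(m,\hat\mu)$. Tolerance $\hat\rho$ for $F$ corresponds to tolerance $\rho$ for $f$.

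For $n\ge C_1(1+\ell(R))$, Theorem 2.1 with $d=R$ shows that the point $a$ of step 2 satisfies
$$\|a-\hat x\|\le\tfrac18,\qquad\|\nabla F(a)\|\le C_1n^{-7/2}.$$
If in addition $n\ge C\hat\mu^{-64/7}$, with $C$ large enough, then $\|\nabla F(a)\|^{1/16}\le\min\{2^{-40},\hat\mu^2/4\}$. Corollary 3.1 then applies, and step 2 reaches tolerance $\hat\rho$ within its budget provided that
$$n\ge C\big(1+m\log^+(1/\hat\rho)+\log^+\log^+(1/\hat\rho)\big).$$
Since $64/7<10$ and $\log(1/\hat\rho)\le C\log(LR^q/\rho)$, the least power of two satisfying these three conditions is bounded by (12). Remark 3 completes the proof. □

**Remarks.** 1) In item (a), $d$ may be taken to be the diameter of the initial level set, which is the quantity used in [16]. Boundedness of that set is not required.

2) Condition (2) allows the $m$ exceptional eigenvalues to be zero or arbitrarily small. Thus (12) also applies to nearly degenerate problems, and it does not depend on those eigenvalues.

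3) For an example, let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz domain, let $\xi\in L^2(\Omega)$, and let $\phi$ be convex with $\phi''$ Lipschitz. On $H^1(\Omega)$ consider
$$f(u)=\int_\Omega\big(\tfrac12|\nabla u|^2+\phi(u)-\xi u\big).$$
The embedding $H^1\subset L^3$ makes the Hessian Lipschitz. The Poincaré–Wirtinger inequality gives (2) with $m=1$ and with $\mu$ depending only on $\Omega$. If a minimizer exists, (12) therefore applies however flat $\phi$ is.

We next show that the dependence on $\rho$ and $m$ is optimal. Fix $x_0$, $L$, $R$ and a bounded self-adjoint operator $A\succeq0$. Let $\mathcal F_A$ be the class of convex functions with $L$-Lipschitz Hessian that have a minimizer $\bar x$ with
$$\|x_0-\bar x\|\le R,\qquad\nabla^2f(\bar x)\succeq A.$$
Let $N_A(\rho)$ be the least number of evaluations of $(f,\nabla f,\nabla^2f)$ with which some deterministic method meets the chosen criterion in (11) for every $f\in\mathcal F_A$. The method may depend on $A$, $L$, $R$ and $\rho$, and its other computations are free.

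Recall that $A$ is Fredholm if its kernel is finite dimensional and $A\succeq\mu I$ on $(\ker A)^\perp$ for some $\mu>0$. Otherwise, its spectral subspace for $[0,\eta]$ is infinite dimensional for every $\eta>0$.

**Theorem 4.2** *Put $\Lambda=LR^q/\rho$. There are absolute constants $c,C>0$ such that the following hold for all $\rho$ below a threshold depending on $A$, $L$ and $R$:*

(a) *if $A$ is not Fredholm, then $c\,\Lambda^{2/7}\le N_A(\rho)\le C\Lambda^{2/7}$;*

(b) *if $A$ is Fredholm and $m=\dim\ker A\ge1$, then $c\,m\log\Lambda\le N_A(\rho)\le C\,m\log\Lambda$;*

(c) *if $A$ is invertible, then $N_A(\rho)\le C\log\log\Lambda$.*

*One method, which uses neither $A$ nor $\rho$ to generate its iterates, attains all three upper bounds.*

*Proof* By translation and scaling, we may assume that $x_0=0$ and $L=R=1$.

*Upper bounds.* Let $H=\nabla^2f(0)$ and $x_0'=-(H+I)^{-1}\nabla f(0)$. By (3), $\nabla f(0)=-H\bar x+\xi$ with $\|\xi\|\le1/2$. Hence
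$$x_0'=(H+I)^{-1}(H\bar x-\xi),\qquad x_0'-\bar x=-(H+I)^{-1}(\bar x+\xi),$$
and both vectors have norm at most $3/2$. Also, $\|\nabla f(x_0')\|\le\|x_0'\|+\|x_0'\|^2/2\le3$. Unless $x_0'$ is a solution, run Algorithm 3 from $x_0'$ with radius $2$. For this starting point $\ell(2)=0$, and Theorem 4.1 gives the three upper bounds.

*Lower bounds.* Let $U$ be a finite-dimensional subspace on which $\langle Ax,x\rangle\le4\rho\|x\|^2$, and let $\Pi$ be the orthogonal projector onto $U$. Let $h:U\to\mathbb R$ be convex, with $1$-Lipschitz Hessian and a minimizer $x_h$ of norm at most $1/2$. Define
$$f(x)=h(\Pi x)+\tfrac12\langle Ax,x\rangle+2\rho\|x\|^2.$$
This function is $4\rho$-strongly convex, and its minimizer $\bar x$ satisfies
$$\min h+2\rho\|\bar x\|^2\le f^*\le f(x_h)\le\min h+\rho.$$
Thus $f\in\mathcal F_A$. If $h(\Pi x)-\min h>2\rho$, then $f(x)-f^*>\rho$, and strong convexity gives $\|\nabla f(x)\|^2\ge8\rho(f(x)-f^*)>\rho^2$. Such an $x$ meets neither criterion.

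An evaluation of $f$ at $x$ can be simulated by an evaluation of $h$ at $\Pi x$. We regard the output of a method as one more query and apply the two lemmas of Appendix A.2.

In case (a), $U$ can have any finite dimension. Apply Lemma A.1 with the largest $n$ such that $n^{-7/2}/384>2\rho$; this gives $N_A(\rho)\ge n$.

In case (b), take $U=\ker A$ and apply Lemma A.2 with the largest $J$ such that $c_m2^{-30J}>2\rho$. This gives $N_A(\rho)\ge mJ\ge\frac1{25}m\log(1/\rho)$ for all small $\rho$. □

## A Appendix

### A.1 Proofs of the results of Section 2

**Proof of Proposition 2.1.** The function $G=G_j$ is $1$-strongly convex, and its Hessian is Lipschitz with constant $M=L\lambda_j$. Let $p$ be its minimizer, and put
$$r=\|\nabla G(y_{j-1})\|,\qquad\Phi=G(u)-G(p)+\tfrac12\|z-p\|^2.$$
Initially $\Phi\le r^2$. We call an execution of step 2 a *pass*. A superscript $+$ denotes the value after the update of step 4, which for this proof we also apply to the last pass.

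*Decrease of $\Phi$.* Write $g=\nabla G(y)$ and $\beta=\gamma\alpha$. Convexity and strong convexity give
$$\begin{aligned}(1+\beta)(G(u^+)-G(p))-(G(u)-G(p))&\le\gamma(G(y)-G(u))+\beta(G(y)-G(p))\\&\le\gamma(1+\alpha)\langle g,y-w\rangle+\beta\langle g,z-p\rangle-\tfrac\beta2\|y-p\|^2.\end{aligned}$$
Convexity of the squared norm gives $(1+\beta)\|z^+-p\|^2\le\|z-\beta g-p\|^2+\beta\|y-p\|^2$. Since $\beta^2=\gamma s$, we obtain
$$(1+\beta)\Phi^+-\Phi\le\gamma(1+\alpha)\langle g,y-w\rangle+\tfrac12\gamma s\|g\|^2.$$
Squaring (4) yields $2s\langle g,y-w\rangle+s^2\|g\|^2\le-\frac34\|y-w\|^2$. In particular $\langle g,y-w\rangle\le0$, and so

$$(1+\gamma\alpha)\Phi^+\le\Phi-\frac{3\|y-w\|^2}{8\alpha^2}. \tag{13}$$

*Rejected trials.* Let $b\ge1$, and let $y'$ be the rejected point computed with parameter $4s$. By (3) and the failure of (4), $2sM\|y'-w\|^2>\|y'-w\|/2$. The spectral theorem gives $\|y'-w\|\le4\|y-w\|$. Hence $\|y-w\|>1/(16sM)$, and (13) implies
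$$\Phi-\Phi^+\ge\frac{16^b}{700M^2\alpha^6}.$$
Define $T=(700M^2\Phi)^{1/7}$. By concavity of $t\mapsto t^{1/7}$, (13) and the last display,

$$T-T^+\ge\frac{\alpha T}{14}\quad\text{if }b=0,\qquad T-T^+\ge\frac{16^b}{7(\alpha T)^6}\quad\text{if }b\ge1. \tag{14}$$

Let $\psi=\log_2\max\{1,\alpha T\}$. We claim that every pass satisfies

$$b\le84(T-T^+)+3(\psi-\psi^+). \tag{15}$$

If $b=0$, then $\psi^+\le\psi+1$. Moreover $\psi^+=0$ unless $\alpha T>1/2$, and in that case $T-T^+\ge1/28$ by (14). So (15) holds.

If $b\ge1$, then $\psi^+\le\max\{0,\psi-b\}\le\psi$. When $\psi\ge b/3$, this gives $\psi-\psi^+\ge b/3$. When $\psi<b/3$, we have $(\alpha T)^6\le4^b$, and (14) gives $T-T^+\ge4^b/7$. So (15) holds again.

Summing (15), we see that the total $S$ of the numbers $b$, over any initial sequence of passes, is at most $87$ times the initial value of $T$. Thus $S\le87(700M^2r^2)^{1/7}$.

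*Counting the iterations.* The passes with $b\ge1$ use at most $2S$ iterations. A pass with $b=0$ and $\alpha<1$ doubles $\alpha$. Since $\alpha$ starts at $1$ and never exceeds $1$, there are at most $S$ such passes.

A pass with $b=0$ and $\alpha=1$ at least halves $\Phi$. By (4) and (13), it also satisfies $\|g\|^2\le\frac94\|y-w\|^2\le6\Phi$. At the ninth such pass, $\|g\|^2\le6r^2/256\le r^2/36$, so the stage ends.

The total number of iterations is therefore at most $9+3S\le9+700(Mr)^{2/7}$. □

**Proof of Theorem 2.1.** Let $p_j$ minimize $G_j$, and put $e_j=\|\nabla G_j(y_j)\|$ and $\omega_j=L\lambda_jd$. Monotonicity of $\nabla f$ gives $\langle x_0-p_j,p_j-\bar x\rangle\ge0$. Hence $\|p_j-x_0\|\le d$ and $\|p_j-\bar x\|\le d$. By strong convexity, $\|y_j-p_j\|\le e_j$.

Since $\nabla G_{j+1}(y_j)=2\nabla G_j(y_j)-(y_j-x_0)$, we have
$$\|\nabla G_{j+1}(y_j)\|\le3e_j+d,\qquad e_{j+1}\le e_j/2+d/6.$$
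As $e_0=1/(L\lambda_0)$, induction gives $e_j\le d/\omega_j+d/3$. By Proposition 2.1, stage $j+1$ takes at most $9+700(6+4\omega_j)^{2/7}$ iterations. Moreover, if $\omega_j\ge1$, then

$$\|y_j-\bar x\|\le e_j+d\le3d,\qquad\|\nabla f(y_j)\|\le\frac{2e_j+d}{\lambda_j}\le\frac{4Ld^2}{\omega_j}. \tag{16}$$

The numbers $\omega_j$ double, and at most $1+\ell(d)$ of them are less than $1$. Suppose that $a_n=y_j$. Then $n$ is less than the total cost of stages $1,\dots,j+1$. This cost is at most $C(1+\ell(d))$ if $\omega_j<1$, and at most $C(1+\ell(d))+C\omega_j^{2/7}$ otherwise. For $n\ge2C(1+\ell(d))$ we therefore have $\omega_j\ge1$ and $\omega_j\ge(n/(2C))^{7/2}$. The theorem now follows from (16). □

### A.2 Two families of hard functions

We call a function $h$ on a Euclidean space *admissible* if it is convex, has a $1$-Lipschitz Hessian and has a minimizer of norm at most $1/2$. A *method* is a deterministic rule that chooses each query point from the values of $(h,\nabla h,\nabla^2h)$ at the earlier ones.

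The first lemma is the lower bound of [1], proved here with a chain function similar to those of [1,5].

**Lemma A.1** *For every method on $\mathbb R^{2n}$ there is an admissible $h$ such that $h(x_i)-\min h\ge n^{-7/2}/384$ at the first $n$ query points $x_i$.*

*Proof* For orthonormal vectors $u_1,\dots,u_n$, let
$$h(x)=\frac1{48}\sum_{i=1}^n\max\{t_{i-1}-t_i,0\}^3,\qquad t_0=\frac1{2\sqrt n},\quad t_i=\langle u_i,x\rangle.$$
The linear part of the map $x\mapsto(t_{i-1}-t_i)_i$ has norm at most $2$, so the Hessian of $h$ is $1$-Lipschitz. Also $h\ge0$, and $h$ vanishes at $t_0\sum_iu_i$. Thus $h$ is admissible.

When $x_i$ is queried, choose $u_i$ orthogonal to $x_1,\dots,x_i,u_1,\dots,u_{i-1}$, and answer with the first $i$ terms of the sum. The later terms vanish at $x_i$ together with their first two derivatives, so the answers agree with the final $h$. All $n$ queries have $t_n=0$, and Jensen's inequality gives $h(x_i)\ge\frac n{48}(t_0/n)^3=n^{-7/2}/384$. □

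The second lemma adapts the nested construction of Nemirovski and Yudin [18]. We add margins so that it survives smoothing, in the spirit of [9].

**Lemma A.2** *For every $m\ge1$ there is $c_m>0$ with the following property. For every $J\ge1$ and every method on $\mathbb R^m$, some admissible $h$ satisfies $h(x_i)-\min h\ge c_m2^{-30J}$ at the first $mJ$ query points.*

*Proof* Write $|\cdot|$ for the maximum norm. Put $\beta=2^{-10}$, $\eta=\beta^J/(64m)$ and $E(t)=-\frac14+\beta t$, and let $E^j$ denote the $j$-th iterate of $E$.

*The function.* For each round $j=0,\dots,J-1$ we will choose a permutation $k_1,\dots,k_m$ of the coordinates and signs $\sigma_1,\dots,\sigma_m$. They define
$$\varphi_j(z)=\max\Big\{\frac{|z|}2-1,\ \max_{1\le i\le m}\Big(\sigma_iz_{k_i}-\frac i{8m}\Big)\Big\}.$$
Let $z_j^*$ be the vector whose $k_i$-th coordinate is $-\sigma_i$, so that $\varphi_j(z_j^*)=-1/2$. Set
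$$\Psi_{J-1}=\varphi_{J-1},\qquad\Psi_j(z)=\max\big\{\varphi_j(z),\ E\big(\Psi_{j+1}(16(z-z_j^*))\big)\big\}.$$
Equivalently, $\Psi_0(x)=\max_jE^j(\varphi_j(x^{(j)}))$, where $x^{(0)}=x$ and $x^{(j+1)}=16(x^{(j)}-z_j^*)$. All the pieces of this maximum are convex and $1$-Lipschitz in $x$. Backward induction gives $\Psi_j(z)\le|z|$ and, for $j<J-1$,

$$E\big(\Psi_{j+1}(16(z-z_j^*))\big)\le-\frac14+\frac{|z|+1}{64}=\frac{|z|}{64}-\frac{60}{256}. \tag{17}$$

Let $\widetilde\Psi$ be the convolution of $\Psi_0$ with a fixed smooth probability density, scaled to have support in the Euclidean ball of radius $\eta$. Then $\widetilde\Psi$ is convex and differs from $\Psi_0$ by at most $\eta$. Its Hessian is Lipschitz with constant $C_m/\eta^2$, where $C_m$ depends only on $m$. We take
$$h(x)=\frac{\eta^2}{C_m(4\sqrt m)^3}\,\widetilde\Psi(4\sqrt m\,x),$$
which has a $1$-Lipschitz Hessian. Queries to $h$ are equivalent to queries to $\widetilde\Psi$, and we work with the latter.

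*The answers.* Each round consists of $m$ queries. Let $x$ be query $i$ of round $j$, and put $z=x^{(j)}$. Choose $k_i$ to maximize $|z_k|$ among the indices not yet used in this round, and choose $\sigma_i$ so that $\sigma_iz_{k_i}\ge0$.

At $z$, the maximum of the norm term and the first $i$ affine terms of $\varphi_j$ is at least
$$\max\Big\{\frac{|z|}2-1,-\frac18\Big\}\ge\frac1{32}\Big(\frac{|z|}2-1\Big)-\frac{31}{32}\cdot\frac18=\frac{|z|}{64}-\frac{39}{256}.$$
Whatever the later choices are, this maximum exceeds the remaining affine terms of $\varphi_j$ by at least $1/(8m)$, and it exceeds the left side of (17) by at least $21/256$.

Thus, at $x$, the maximum of the pieces of $\Psi_0$ fixed so far exceeds all later pieces by at least $\beta^j/(16m)\ge4\eta$. On the ball of radius $2\eta$ about $x$, the function $\Psi_0$ therefore does not depend on later choices. Hence $\widetilde\Psi$ is already determined near $x$, and the query can be answered consistently. We also have $\Psi_0(x)\ge E^j(-1/8)$.

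*The gap.* Define $z_{J-1}^\circ=z_{J-1}^*$ and $z_j^\circ=z_j^*+z_{j+1}^\circ/16$. Then $|z_j^\circ|\le2$ and $\varphi_j(z_j^\circ)\le-3/8$. Since $E^l(-1/2)\in[-3/8,-1/4]$ for $l\ge1$, backward induction gives $\Psi_j(z_j^\circ)=E^{J-1-j}(-1/2)$. Consequently,
$$\min\Psi_0\le E^{J-1}(-1/2)\le E^j(-1/4)\qquad(0\le j\le J-1).$$
Every query $x$ therefore satisfies
$$\widetilde\Psi(x)-\min\widetilde\Psi\ge\beta^J/8-2\eta\ge\beta^J/16.$$
The corresponding gap for $h$ is at least $c_m\beta^{3J}=c_m2^{-30J}$.

Finally, $\Psi_0(x)\ge|x|/2-1$ and $\min\Psi_0\le-1/4$. Hence $\widetilde\Psi$ attains its minimum at a point with $|x|\le2$, and $h$ has a minimizer of Euclidean norm at most $1/2$. □
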